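\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,mathptmx}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\le=\leqslant
\let\ge=\geqslant
\DeclareMathOperator{\var}{var}

\begin{document}
\title{Image randomness for machines with restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A layerwise computable mapping sends the Martin-L\"of random sequences onto the sequences that are random for the image distribution. We find how far this theorem extends to machines that may erase their output and start it again, assuming that the input and output distributions are computable. The theorem remains true if the expected number of restarts is finite. This condition is optimal: for every computable non-increasing sequence of rationals $p_i\to0$ with infinite sum, some machine preserves the uniform distribution, makes $i$ or more restarts with probability at most $p_i$, and never outputs Chaitin's random number. If also $p_i\ge 2^{-i}$, we describe exactly the sequences that can be missed under the bound $O(p_i)$. Weak Demuth randomness and weak $2$-randomness appear as limit cases. The quantitative version of the theorem (for probability-bounded deficiency) survives one restart, and can fail by more than any computable bound with two.
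\end{abstract}

\section{Introduction}

Suppose that a program has to sample an infinite bit sequence from a distribution $Q$, using a source with distribution $P$. We check the program and find that its output distribution is indeed $Q$. Can we be sure that it also treats \emph{individual} random sequences correctly? Two things are expected. A random input should give a random output (\emph{randomness conservation}), and every $Q$-random sequence should be the output for some random input (\emph{no randomness from nothing}). Together they form the \emph{image randomness} property.

For Martin-L\"of randomness, computable distributions and almost everywhere defined computable mappings, this property is classical (see~\cite{bp,rute}). It also holds for \emph{layerwise computable} mappings, which can be computed given an upper bound for the randomness deficiency of the input. These mappings were introduced by Hoyrup and Rojas~\cite{hr}; Bienvenu, Hoyrup and Shen~\cite{bhs} give a proof of image randomness for them, together with its quantitative versions. Other work has varied the notion of randomness~\cite{bp,rute} or allowed finite outputs~\cite{bhps}. Here we keep the randomness notion and the computable distributions, and ask how much computability the \emph{mapping} needs.

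A layerwise computable mapping can be computed by trial and error. We assume that the deficiency of the input is small and start printing. If the assumption is refuted, we erase the output and try again with a bigger bound. So let us consider all machines that may \emph{restart} their output, for whatever reason, finitely many times. This is the standard model of computation with finitely many mind changes~\cite{bbp}. It is known to go beyond layerwise computability: for example, it covers the mappings that need the \emph{exact} value of the deficiency, and hitting times of effectively closed sets~\cite{hs,pfd}.

With no restriction on restarts, image randomness fails. Let $\omega=\omega_0\omega_1\ldots$ be the binary expansion of Chaitin's random number, which is the limit of a computable increasing sequence of rationals. Put
$$
F(0^n1v)=\omega_0\ldots\omega_{n-1}(1-\omega_n)\,v .
$$
This mapping preserves the uniform distribution, and the random sequence $\omega$ is not among its values. Using the approximations to $\omega$, we compute $F(0^n1v)$ with fewer than $2^{n+1}$ restarts. So the probability of making $i$ or more restarts is at most $2/i$.

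Our main result says that the divergence of the series $\sum 1/i$ is what makes this example possible. If the expected number of restarts is finite and both distributions are computable, image randomness holds (Theorem~\ref{th:main}). If we allow $i$ or more restarts with probability $p_i$, where $p_i$ is computable and non-increasing and $\sum p_i$ diverges, however slowly, then $\omega$ can still be missed (Theorem~\ref{th:sharp}).

The machines are defined in Section~\ref{sec:machines}, and these two theorems are proved in Section~\ref{sec:threshold}. In Section~\ref{sec:missed} we find, for the uniform distribution, what remains of image randomness beyond the threshold. For a divergent series with $p_i\ge2^{-i}$, the sequences that can be missed under the bound $O(p_i)$ are described by explicit tests. Their set determines the growth rate of $p_1+\ldots+p_i$ and is determined by it. If any computable bound tending to zero is allowed, the sequences that always have a random preimage are the weakly Demuth random ones. If we only ask for finitely many restarts on random inputs, they are the weakly $2$-random ones. Section~\ref{sec:remarks} treats randomness deficiencies, where the boundary lies between one and two restarts, and gives an application to first-return mappings.

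\section{Machines with restarts}\label{sec:machines}

We write $\Omega$ for the Cantor space, $\lambda$ for the uniform distribution on it, and $\beta|n$ for the prefix of $\beta$ of length $n$. The interval $x\Omega$ consists of the infinite extensions of a string $x$, and $Q(x)$ stands for $Q(x\Omega)$. ``Random'' means Martin-L\"of random.

Throughout, $P$ is a computable distribution on $\Omega$. We fix a universal test $U_1\supset U_2\supset\ldots$ for $P$, with $P(U_c)\le2^{-c}$, whose deficiency function $d_P(\alpha)=\sup\{c\mid\alpha\in U_c\}$ is maximal up to an additive constant (here $U_0=\Omega$). An \emph{ordinary} machine is one with a write-only output tape. We use four standard facts; see~\cite{suv} for the first two, and~\cite[Proposition~3 and the proof of Theorem~5]{bhs} for the others.

\begin{itemize}
\item[(A)] A non-negative lower semicomputable function with finite $P$-integral is finite on all $P$-random sequences.

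\item[(B)] Let $\rho$ be a function on strings with finite non-negative values such that $\rho(x)\ge\rho(x0)+\rho(x1)$. The sequences that have a prefix $x$ with $\rho(x)>aQ(x)$ form a set of $Q$-measure at most $\rho(\Lambda)/a$, where $\Lambda$ is the empty string. So, if $Q$ is computable and $\rho$ is lower semicomputable, the ratio $\rho/Q$ is bounded on the prefixes of each $Q$-random sequence.

\item[(C)] If an ordinary machine has infinite output $P$-almost everywhere, it has infinite output on all $P$-random inputs.

\item[(D)] If an ordinary machine has infinite output everywhere on an effectively closed set, the image of this set is effectively closed, uniformly in the machine and the set.
\end{itemize}

A \emph{machine with restarts} has one additional instruction, which erases the output tape and leaves the other tapes intact. Let $N(\alpha)$ be the number of restarts on input $\alpha$. If this number is finite and the output printed after the last restart is infinite, we denote this output by $F(\alpha)$. (If $N(\alpha)=0$, we take the entire output.) Otherwise $F(\alpha)$ is undefined. The machine is \emph{$P$-total} if $F$ is defined on all $P$-random sequences.

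If $F$ is defined $P$-almost everywhere, we get the output distribution $Q(X)=P(F^{-1}(X))$. Its computability has to be assumed. Indeed, a machine may print zeros until its input is found in an effectively open set of non-computable measure, and then restart and print ones.

A \emph{tail bound} is a computable non-increasing sequence $p_1,p_2,\ldots$ of rationals in $(0,1]$ that tends to zero. We will compare $P(N\ge i)$ with $p_i$. Recall that $\int N\,dP=\sum_{i\ge1}P(N\ge i)$.

The following notation is used for every machine with restarts. Let $E_t$ be the clopen set of inputs that cause a restart at step $t\ge1$. Put
$$
W_s=\bigcup_{t>s}E_t,\qquad K_{s,c}=\Omega\setminus(W_s\cup U_c).
$$
The sets $K_{s,c}$ are effectively closed and consist of random sequences. Let $F_s$ be the ordinary machine that follows the attempt in progress at step $s$. It silently simulates $s$ steps, prints the contents of the output tape, and goes on copying the output. If a later restart occurs, it drops the simulation and prints zeros forever.

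\begin{proposition}\label{pr:basic}
Assume that $F$ is defined $P$-almost everywhere.

\textup{\textbf{(i)}}~Each $F_s$ has infinite output on all $P$-random inputs, and $F(\alpha)=F_s(\alpha)$ for all $P$-random $\alpha\notin W_s$.

\textup{\textbf{(ii)}}~The sets $F(K_{s,c})$ are uniformly effectively closed. Their union is the set of sequences that have a $P$-random preimage.

\textup{\textbf{(iii)}}~If $\int N\,dP<\infty$, or if $P(N\ge i)=O(p_i)$ for a tail bound $p$, then the machine is $P$-total.
\end{proposition}

\begin{proof}
The output of $F_s$ is infinite on $W_s$, and outside $W_s$ it is the final output of our machine. So it is infinite almost everywhere, and (C) gives~(i). Now (ii) follows from~(D), since a random input with finitely many restarts belongs to some $K_{s,c}$. For (iii), note that $N$ is lower semicomputable. Under either assumption it is therefore finite on all random inputs, and (i) applies.
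\end{proof}

Following H\"olzl and Shafer~\cite{hs}, we call a mapping \emph{exactly layerwise computable} if its value on a random $\alpha$ can be computed from $\alpha$ and $d_P(\alpha)$. They showed (for $P=\lambda$) that this class properly contains the layerwise computable mappings.

\begin{proposition}\label{pr:exact}
Every exactly layerwise computable mapping is computed, on $P$-random inputs, by a machine with restarts such that $P(N\ge i)\le2^{-i}$.
\end{proposition}

\begin{proof}
Use the current lower approximation to $d_P(\alpha)$ in place of its true value, and restart whenever the approximation increases. Then $N\le d_P$.
\end{proof}

\begin{remark}
In~\cite{bhs} layerwise computability is also described by machines that rewrite individual output cells, with computable probabilistic bounds for the \emph{time} of the last change. Bounding the \emph{number} of changes of each cell instead would not give image randomness. Adding the halting set to the input, bitwise modulo $2$, needs at most two changes per cell and preserves $\lambda$. But only $K$-trivial sets can be added in this way to all random sequences without destroying their randomness~\cite{km}. This is why we count restarts of the entire output.
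\end{remark}

\section{The threshold for image randomness}\label{sec:threshold}

\begin{theorem}\label{th:main}
Let $P$ be a computable distribution. Consider a $P$-total machine with restarts whose output distribution $Q$ is computable.

\textup{\textbf{(i)}}~If $\alpha$ is $P$-random, then $F(\alpha)$ is $Q$-random.

\textup{\textbf{(ii)}}~If $\int N\,dP<\infty$, then every $Q$-random sequence equals $F(\alpha)$ for some $P$-random~$\alpha$.
\end{theorem}

In particular, image randomness holds for exactly layerwise computable mappings with computable image distribution.

The proof of (ii) for layerwise computable mappings turns the complements of the images of large effectively closed sets into a Martin-L\"of test. We cannot do this with the sets $F(K_{s,c})$, because $P(W_s)$ may tend to zero with no computable rate, even if there is only one restart. The next lemma replaces this step. It extends the fact that an effectively closed set has upper density $1$ at its random points~\cite{bgknt}. Its proof charges each round of a search to a separate increment of a martingale, as in the argument of Andrews, Cai, Diamondstone, Lempp and Miller presented in~\cite[Lemma~3.8]{mnz}.

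\begin{lemma}\label{lem:tail}
Let $Q$ be a computable distribution, and let $\mu_1,\mu_2,\ldots$ be uniformly computable measures with $\sum_t\mu_t(\Omega)<\infty$. For every $Q$-random $\beta$ there is $s$ such that
$$
\sum_{t>s}\mu_t(x)\le Q(x)/2
$$
for infinitely many prefixes $x$ of $\beta$.
\end{lemma}

\begin{proof}
All prefixes of $\beta$ have positive $Q$-measure. Put $m_s(x)=\sum_{t\le s}\mu_t(x)/Q(x)$ and $m(x)=\sup_s m_s(x)$. By~(B), the function $m$ is bounded along $\beta$, so
$$
\ell=\sup_s\,\liminf_n m_s(\beta|n)
$$
is finite. Suppose that the claim is false. Then for every $s$ we have $m(\beta|n)>m_s(\beta|n)+1/2$ for all large $n$. Hence $\liminf_n m(\beta|n)\ge\ell+1/2$. Fix rationals $\ell<a'<a<b<\ell+1/2$, and $n_0$ such that $m(\beta|n)>b$ for all $n>n_0$.

Consider the following process applied to an arbitrary sequence $\gamma$. Its state is a pair $(n,s)$, initially $(n_0,0)$. A \emph{round} has two parts.
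\begin{enumerate}
\item For $n'=n+1,n+2,\ldots$ in turn, approximate $m_s(\gamma|n')$ until one of the inequalities $m_s(\gamma|n')<a$ and $m_s(\gamma|n')>a'$ is confirmed. Stop at the first $n'$ for which the former is confirmed, and let $x=\gamma|n'$.
\item Search for $s'>s$ such that $m_{s'}(x)>b$. If it is found, the round is \emph{completed} with the \emph{record} $(x,s,s')$, and the new state is $(n',s')$.
\end{enumerate}
The process may get stuck, for example at a prefix of measure zero. On $\beta$ this never happens: the first part ends because $\liminf_n m_s(\beta|n)<a'$, and the second ends because $n'>n_0$. So the number $r(\gamma)$ of completed rounds is a lower semicomputable function that is infinite at~$\beta$.

A record $(x,s,s')$ is produced using only the prefix $x$, so it appears on all extensions of~$x$. Thus $\int r\,dQ$ is the sum of $Q(x)$ over all records. Each record satisfies
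$$
(b-a)\,Q(x)\le\sum_{s<t\le s'}\mu_t(x).
$$
Along any one sequence the intervals $(s,s']$ are disjoint. So, for a fixed $t$, the records with $s<t\le s'$ have pairwise incompatible strings $x$. Adding the inequalities for all records, we get $(b-a)\int r\,dQ\le\sum_t\mu_t(\Omega)<\infty$. This contradicts~(A).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{(i)} Choose $s$ such that $\alpha\notin W_s$. For a string $x$, let $Z_x$ be the set of inputs outside $W_s$ on which $F_s$ prints nothing incompatible with $x$. These sets are uniformly effectively closed. Up to a null set, $Z_x$ is contained in $F^{-1}(x\Omega)$, so $P(Z_x)\le Q(x)$. Since $Q$ is computable, for every rational $\varepsilon>0$ we can find a clopen set of measure less than $Q(x)+\varepsilon$ that contains $Z_x$.

Let $V_1\supset V_2\supset\ldots$ be a $Q$-test. Represent $V_n$ as a union of disjoint intervals $x_1\Omega,x_2\Omega,\ldots$, and cover $Z_{x_k}$ as above with $\varepsilon=2^{-n-k}$. The union of these covers is effectively open, uniformly in $n$, and has measure at most $2\cdot2^{-n}$. It contains every input outside $W_s$ that is mapped into $V_n$. Since $\alpha$ is random, $F(\alpha)$ cannot belong to all $V_n$.

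\textbf{(ii)} Put $\mu_t(X)=P(E_t\cap F_t^{-1}(X))$. The numbers $\mu_t(x)$ are lower semicomputable, and their sum over all strings of a given length is the computable number $P(E_t)$. So the measures $\mu_t$ are uniformly computable. Their total mass is $\int N\,dP$.

If $\alpha\in W_s$ and $F(\alpha)$ is defined, the last restart happens at some step $t>s$; then $\alpha\in E_t$ and $F(\alpha)=F_t(\alpha)$. Hence, for a $Q$-random $\beta$, Lemma~\ref{lem:tail} gives $s$ such that
\begin{equation}\label{eq:late}
P(W_s\cap F^{-1}(x\Omega))\le\sum_{t>s}\mu_t(x)\le Q(x)/2
\end{equation}
for infinitely many prefixes $x$ of $\beta$.

Next, apply (B) to $\rho(x)=\sum_c c\,P(U_c\cap F_s^{-1}(x\Omega))$. The ratio $\rho/Q$ is bounded along $\beta$. So for some large $c$ all prefixes $x$ of $\beta$ satisfy
\begin{equation}\label{eq:deficient}
P\bigl((U_c\setminus W_s)\cap F^{-1}(x\Omega)\bigr)\le Q(x)/4,
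\end{equation}
since the left-hand side is at most $\rho(x)/c$. The set $F^{-1}(x\Omega)$ has measure $Q(x)>0$. By \eqref{eq:late} and \eqref{eq:deficient}, it meets $K_{s,c}$ for infinitely many prefixes $x$ of $\beta$. The set $F(K_{s,c})$ is closed, so it contains~$\beta$.
\end{proof}

Now we show that no tail bound with infinite sum can replace the finite expectation. From now on, saying that a machine \emph{preserves $\lambda$} means that it is $\lambda$-total and has output distribution $\lambda$ on uniformly distributed inputs. We describe such machines as randomized algorithms. The input is split into independent tracks. Choices with rational probabilities are made by rejection sampling, so they terminate almost surely and never return an outcome of probability zero.

A sequence $\omega$ is \emph{lower semicomputable} if it is the bitwise limit of a computable, lexicographically non-decreasing sequence $\omega^0,\omega^1,\ldots$ of elements of $\Omega$. The expansion of Chaitin's number is a random sequence of this kind.

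\begin{theorem}\label{th:sharp}
Let $p$ be a tail bound with $\sum_i p_i=\infty$, and let $\omega$ be lower semicomputable. There is a machine that preserves $\lambda$, satisfies $\lambda(N\ge i)\le p_i$ for all $i\ge1$, and does not output $\omega$ on any input.
\end{theorem}

\begin{proof}
The example from the introduction works bit by bit. We let it work with blocks instead, and choose the block boundaries at random.

Fix an infinite set $I\subset\mathbb N$ containing $0$, and a sequence $\gamma$. For $z\ne000\ldots$, let the \emph{level} of $z$ be the largest $n\in I$ such that $z$ starts with $0^n$, and let $n'$ be the next element of $I$. Write
$$
z=0^nuv,\qquad \gamma|n'=xw,\qquad\text{where } |x|=n \text{ and } |u|=|w|=n'-n.
$$
The block $u$ is not all zeros. Define
$$
H_{I,\gamma}(z)=\begin{cases} x\,u\,v&\text{if }u\ne w,\\ x\,0^{n'-n}\,v&\text{if }u=w.\end{cases}
$$
This is a measure-preserving bijection from $0^n\Omega\setminus0^{n'}\Omega$ onto $x\Omega\setminus xw\Omega$. Taking all levels together, we see that $H_{I,\gamma}$ preserves the measure $\lambda$ and has range $\Omega\setminus\{\gamma\}$.

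Choose $L\ge1$ with $2^{-L}\le p_2$. Dropping finitely many approximations, we may assume that all $\omega^s$ have the same first $L$ bits. Put $a_n=3\cdot2^{n-L}$ for $n\ge L$, and
$$
\delta_n=\min\bigl(1,\;2^n(p_{a_n}-p_{a_{n+1}})\bigr)\qquad\text{for } n>L.
$$
Since $2^n\ge\sum_{L<m\le n}2^{m-1}$, we have
$$
\sum_{n>L}2^n(p_{a_n}-p_{a_{n+1}})\ \ge\ \sum_{m>L}2^{m-1}p_{a_m}=\infty
$$
by Cauchy's condensation test. Hence $\sum_n\delta_n=\infty$.

The machine uses one track to generate $I$. This set contains $0$, $L$, nothing in between, and each $n>L$ independently with probability $\delta_n$. By the Borel--Cantelli lemma it is almost surely infinite. The other track is $z$. The machine first finds $n$, $n'$ and $u$; if this search never ends, it prints nothing. Then at stage $s$ it prints the first $s$ bits of $H_{I,\omega^s}(z)$, restarting whenever this sequence differs from the previous one. (The difference can only be in the first $n'$ bits.) The final output is $H_{I,\omega}(z)$. So the output distribution is $\lambda$, and $\omega$ is never an output.

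It remains to count the restarts. At level $0$ there are none. At a level $n\ge L$ the prefix $x$ takes at most $2^{n-L}$ successive values. While $x$ is fixed, $w$ does not decrease, so the equality $w=u$ holds during at most one interval of stages. Therefore $N<a_n$.

For $i\le2$ this gives $\lambda(N\ge i)\le2^{-L}\le p_i$. For $i\ge3$, the event $N\ge i$ requires a level $n>L$ with $a_n>i$. Level $n$ has probability at most $\delta_n2^{-n}$, so
$$
\lambda(N\ge i)\le\sum_{n:\,a_n>i}(p_{a_n}-p_{a_{n+1}})\le p_i .
$$
The machine is $\lambda$-total by Proposition~\ref{pr:basic}.
\end{proof}

\section{Sequences that can be missed}\label{sec:missed}

In this section both distributions are uniform. A machine \emph{misses} $\beta$ if $\beta$ has no random preimage. For a tail bound $p$, let $\mathcal M(p)$ be the set of sequences missed by some machine that preserves $\lambda$ and has $\lambda(N\ge i)=O(p_i)$. The identity mapping shows that $\mathcal M(p)$ contains all non-random sequences. By Theorems~\ref{th:main} and~\ref{th:sharp}, it contains nothing else if and only if $\sum p_i<\infty$. What does it contain when the series diverges?

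\subsection{Tests with several versions}

Put $S_p(i)=p_1+\ldots+p_i$. The averages $S_p(i)/i$ do not increase, tend to zero, and are at least $p_i$. A \emph{$p$-test} is an algorithm that, for some constant $C$ and for each given $i\ge1$, enumerates a list of
\begin{quote}
\emph{at most $Ci$ effectively open sets, each of measure at most $C\,S_p(i)/i$.}
\end{quote}
The sets are given by programs that enumerate them, and are called \emph{versions}. The last version is the $i$th \emph{component} of the test (it is empty if the list is empty). The algorithm does not announce which version is the last. The test \emph{rejects} the sequences that belong to all its components.

Up to the numbering of components, these are weak Demuth tests~\cite{kn} with a prescribed number of changes, as studied by Figueira, Hirschfeldt, Miller, Ng and Nies~\cite{fhmnn}. In the usual numbering the $n$th component has measure at most $2^{-n}$. It then has $O(n2^n)$ versions for $p_i=1/i$, and $O(2^{n/a})$ versions for $p_i=1/\lceil i^a\rceil$ with rational $a\in(0,1)$.

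\begin{theorem}\label{th:tests}
Let $p$ be a tail bound.

\textup{\textbf{(i)}}~If a machine preserves $\lambda$ and $\lambda(N\ge i)=O(p_i)$, then some $p$-test rejects all the sequences that it misses.

\textup{\textbf{(ii)}}~Assume that $\sum p_i=\infty$ and $p_i\ge2^{-i}$ for all $i$. For every $p$-test there is a machine that preserves $\lambda$, has $\lambda(N\ge i)=O(p_i)$, and never outputs a sequence rejected by the test.

Hence, under the assumptions of \textup{(ii)}, the set $\mathcal M(p)$ consists exactly of the sequences rejected by $p$-tests.
\end{theorem}

Divergence is necessary in (ii). For a convergent series the $p$-tests are the \emph{balanced} tests of~\cite{fhmnn}, with $O(2^n)$ versions. One of them rejects Chaitin's number, which cannot be missed in this case.

\begin{proof}[Proof of \textup{(i)}]
Let $\lambda(N\ge j)\le Cp_j$ for all $j$, where $C$ is an integer. Given $i$, put $\varepsilon=S_p(i)/i$ and choose $c$ with $2^{-c}\le\varepsilon$. Let $N_s$ be the number of restarts in the first $s$ steps. The rational numbers $e_s=\int\min(N_s,i)\,d\lambda$ are computable, do not decrease, and are at most $CS_p(i)=Ci\varepsilon$.

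Mark step $0$. Mark a later step $s$ whenever $e_s$ exceeds its value at the previous mark by more than $\varepsilon$. There are at most $Ci+1$ marks. For each marked $s$, add the set $\Omega\setminus F(K_{s,c})$ to the list, stopping its enumeration if the measure is about to exceed $(C+2)\varepsilon$.

Let $s$ be the last mark. On $W_s$ we have either $\min(N,i)>\min(N_s,i)$ or $N\ge i$. So $\lambda(W_s)\le\varepsilon+Cp_i\le(C+1)\varepsilon$, and
$$
\lambda(F(K_{s,c}))\ge\lambda(K_{s,c})\ge1-(C+2)\varepsilon .
$$
Thus the last enumeration is never stopped, and the last version contains every missed sequence.
\end{proof}

To prove (ii), we keep the current output uniformly distributed while moving it away from the places where the test threatens to reject it. A bound for the average number of moves is not enough, since the test could chase the same inputs again and again. The next lemma prevents this: an output that is forced to move forgets its old position completely.

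A \emph{basic density} is a non-negative rational-valued function on $\Omega$ that depends on finitely many bits and has $\lambda$-integral~$1$.

\begin{lemma}\label{lem:follow}
Let $f_0,f_1,\ldots$ be a computable sequence of basic densities such that $m=\frac12\sum_s\|f_{s+1}-f_s\|_1$ is finite. Uniformly in this sequence one can construct a machine with restarts, with uniformly distributed input, that has the following properties.
\begin{itemize}
\item[\textup{(a)}] At stage $s$ the machine is printing a sequence $Y_s$ whose distribution has density $f_s$. Almost surely $F$ is defined and equals $Y_s$ for all large $s$.
\item[\textup{(b)}] Whenever $F(\alpha)$ is defined, $f_s(F(\alpha))>0$ for all large $s$.
\item[\textup{(c)}] $\lambda(N\ge i)\le e^{15m}4^{-i}$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
To draw a sequence from a basic density, we draw a long enough prefix and append a fresh track of the input. Draw $Y_0$ from $f_0$. Put
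$$
\delta_s=\int(f_s-f_{s+1})^+\,d\lambda=\int(f_{s+1}-f_s)^+\,d\lambda,
$$
so that $\sum_s\delta_s=m$. To pass from $Y_s=y$ to $Y_{s+1}$, toss two independent coins. Their success probabilities are $(1-f_{s+1}(y)/f_s(y))^+$ and $\delta_s$.
\begin{itemize}
\item If the first coin succeeds, make a \emph{forced move}: restart and draw $Y_{s+1}$ from $f_{s+1}$.
\item If only the second succeeds, restart and draw $Y_{s+1}$ from $(f_{s+1}-f_s)^+/\delta_s$.
\item Otherwise let $Y_{s+1}=y$.
\end{itemize}
At the end of stage $s$ the output tape contains the first $s$ bits of $Y_s$. On every input we have $f_s(Y_s)>0$ at each completed stage. So the first coin is well defined, and (b) holds.

If $Y_s$ has density $f_s$, a forced move has probability $\delta_s$, and the three cases give $Y_{s+1}$ the density
$$
\delta_sf_{s+1}+(1-\delta_s)(f_{s+1}-f_s)^++(1-\delta_s)\min(f_s,f_{s+1})=f_{s+1}.
$$

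Given the entire past and a forced move at stage $s$, the sequence $Y_{s+1}$ has density $f_{s+1}$, just as it has unconditionally. So the later process also has its unconditional distribution. By induction, the probability of forced moves at given stages $s_1<\ldots<s_k$ is $\delta_{s_1}\cdots\delta_{s_k}$. In other words, forced moves at different stages are independent events.

Let $J$ be the number of forced moves and $J'$ the number of successes of the second coin. Each is a sum of independent indicators with expectations $\delta_s$, and $N\le J+J'$. By the Cauchy--Schwarz inequality,
$$
\mathsf E\,4^N\le\bigl(\mathsf E\,16^J\cdot\mathsf E\,16^{J'}\bigr)^{1/2}=\prod_s(1+15\delta_s)\le e^{15m}.
$$
This gives (c). It also shows that $N$ is almost surely finite, which completes the proof of~(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tests}\textup{(ii)}]
The machine will first choose a random \emph{type} $r$ and then follow a sequence of densities $f^r_s$ by Lemma~\ref{lem:follow}. Rare types may restart more often, so they are given more work. At every stage the mixture of all the densities will be uniform.

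\emph{The allowed number of restarts.} For $r,n\ge0$ put
$$
k_r=\#\{i\mid p_i\ge2^{-r}\},\qquad h(n)=\sum_{r\le n}2^{-r}k_r .
$$
A type of probability about $2^{-r}$ can afford about $k_r$ restarts. Each term $p_i\ge2^{-n}$ contributes at least $p_i/2$ to $h(n)$. Hence $h(n)\to\infty$, and
\begin{equation}\label{eq:sums}
S_p(i)\le2h(n)+i2^{-n}\qquad\text{for all $i$ and $n$.}
\end{equation}
Let $i(n)$ be the least $i\ge1$ such that $S_p(i)/i\le2^{1-n}$. For $i=i(n)$ we have $(i-1)2^{-n}\le S_p(i-1)/2$. So \eqref{eq:sums} gives $S_p(i-1)\le4h(n)$, and $S_p(i)\le4h(n)+1$.

Let the integer $C\ge1$ be the constant of the given test. Each version in its list number $i(n)$ has measure at most $2C2^{-n}$, and the sum of the measures of all these versions is at most $C^2(4h(n)+1)$.

Put $c=72C^2$ and $D=30c$. Choose $n_0$ such that $h(n_0)\ge1$ and $D2^{-n_0}\le1/2$. For $j\ge1$, let $n_j$ be the least $n$ with $h(n)\ge2h(n_{j-1})$, and put
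$$
\Delta_j=h(n_j)-h(n_{j-1})=\sum_{n_{j-1}<r\le n_j}2^{-r}k_r\ \ge\ h(n_j)/2 .
$$

\emph{A moving partition.} For a sequence of sets $X_0,X_1,\ldots$ write $\var X=\sum_s\lambda(X_s\bigtriangleup X_{s+1})$. Consider list number $i(n_j-1)$. Let $V^j_s$ be the clopen part of its current version that has been enumerated by stage $s$, with $V^j_0=\varnothing$. Each version is added once and removed at most once, and $h(n_j-1)<2h(n_{j-1})$. Therefore
$$
\lambda(V^j_s)\le4C2^{-n_j},\qquad \var V^j\le18C^2h(n_{j-1}).
$$
Define
$$
A^0_s=\Omega\setminus V^1_s,\qquad A^j_s=(V^1_s\cap\ldots\cap V^j_s)\setminus V^{j+1}_s\quad(j\ge1).
$$
For each $s$ these sets partition $\Omega$ up to a null set. We have $\lambda(A^0_s)\ge1/2$ and $\var A^0<\infty$. Since $h(n_j)$ at least doubles at each step, for $j\ge1$ we get
\begin{equation}\label{eq:cells}
\lambda(A^j_s)\le c2^{-n_j},\qquad \var A^j\le\sum_{l=1}^{j+1}\var V^l\le36C^2h(n_j)\le c\Delta_j .
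\end{equation}

\emph{The densities.} Write $\chi_X$ for the indicator function of $X$, and put $g_s=\chi_{A^0_s}/\lambda(A^0_s)$. Then $\|g_{s+1}-g_s\|_1\le4\lambda(A^0_s\bigtriangleup A^0_{s+1})$, so $m_0=\frac12\sum_s\|g_{s+1}-g_s\|_1$ is finite.

Choose a type $r>n_0$ with probability $D2^{-r}$. With the remaining probability choose a special type, which follows the densities $g_s$. A type $r$ with $n_{j-1}<r\le n_j$ follows
$$
f^r_s=\varphi_r\,\chi_{A^j_s}+\bigl(1-\varphi_r\lambda(A^j_s)\bigr)\,g_s,
\qquad\text{where }\ \varphi_r=\frac{k_r}{D\Delta_j}.
$$
Since $k_r2^{-n_j}\le k_r2^{-r}\le\Delta_j$, the first inequality in \eqref{eq:cells} gives $\varphi_r\lambda(A^j_s)\le c/D<1$. So $f^r_s$ is a basic density, computable from $r$ and $s$.

\emph{The output is uniform.} On $A^j_s$, for $j\ge1$, the mixture of all the stage-$s$ densities equals
$$
\sum_{n_{j-1}<r\le n_j}D2^{-r}\varphi_r=1 .
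$$
On $A^0_s$ the mixture is constant. Its integral over $\Omega$ is $1$, so this constant is also $1$. Thus $Y_s$ has distribution $\lambda$ for every $s$. Almost surely $Y_s$ is eventually equal to the final output, so the latter has distribution $\lambda$ too.

\emph{The tail bound.} We have
$$
\|f^r_{s+1}-f^r_s\|_1\le2\varphi_r\,\lambda(A^j_s\bigtriangleup A^j_{s+1})+\|g_{s+1}-g_s\|_1 .
$$
By \eqref{eq:cells}, the parameter $m$ of Lemma~\ref{lem:follow} for type $r$ is at most $m_0+\varphi_rc\Delta_j=m_0+k_r/30$.

Fix $i$. The types with $k_r\ge i$ are those with $2^{-r}\le p_i$, and their total probability is at most $2Dp_i$. For every other type, including the special one, the conditional probability of $N\ge i$ is at most $e^{15m_0+i/2}4^{-i}\le e^{15m_0}2^{-i}$. Hence
$$
\lambda(N\ge i)\le2Dp_i+e^{15m_0}2^{-i}=O(p_i).
$$
In particular, the machine is $\lambda$-total.

\emph{Rejected sequences are avoided.} Let $\beta$ be rejected by the test. For each $j\ge0$ it belongs to $V^1_s\cap\ldots\cap V^{j+1}_s$ for all large $s$, and then lies neither in $A^0_s$ nor in $A^j_s$. So the densities of each type eventually vanish at $\beta$. By Lemma~\ref{lem:follow}(b), $\beta$ is not an output.
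\end{proof}

The assumption $p_i\ge2^{-i}$ was used only to absorb the term $2^{-i}$ in the last estimate. We leave open whether the description of $\mathcal M(p)$ holds without it.

\subsection{Comparing tail bounds}

The description of $\mathcal M(p)$ depends only on the growth rate of $S_p$. We now show that different growth rates give different sets. The construction is the usual choice of leftmost extensions; a related hierarchy theorem, for the number of changes in approximations to random sequences, is proved in~\cite{fhmnn}.

\begin{theorem}\label{th:hierarchy}
Let $p$ and $q$ be tail bounds with $p_i,q_i\ge2^{-i}$ for all $i$. Then $\mathcal M(q)\subset\mathcal M(p)$ if and only if $S_q(i)=O(S_p(i))$.
\end{theorem}

\begin{proof}
Let $S_q=O(S_p)$. If $\sum q_i<\infty$, then $\mathcal M(q)$ contains only non-random sequences and the inclusion is clear. Otherwise both series diverge, every $q$-test is a $p$-test, and Theorem~\ref{th:tests} applies.

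Now let $S_q/S_p$ be unbounded. Then $\sum q_i=\infty$. By Theorem~\ref{th:tests} it is enough to find a sequence $\beta$ rejected by some $q$-test and by no $p$-test.

List all $p$-tests effectively, so that test number $e\ge1$ has constant $e$. (List every algorithm infinitely often, and stop any list or enumeration that is about to violate the bounds.) Compute integers $i_1<i_2<\ldots$ and $0<\ell_1<\ell_2<\ldots$ such that
$$
S_q(i_e)\ge e^32^{e+2}S_p(i_e),\qquad
2^{-\ell_e-e-2}<e\,S_p(i_e)/i_e\le2^{-\ell_e-e-1}.
$$
This is possible because $S_q/S_p$ is unbounded and $S_p(i)/i\to0$. Then
\begin{equation}\label{eq:budget}
a_e:=\sum_{j\le e}j\,i_j2^{-\ell_j}\le\sum_{j\le e}j^22^{j+2}S_p(i_j)\le S_q(i_e).
\end{equation}

Let $V^e$ be component number $i_e$ of test number $e$. It has at most $ei_e$ versions. Each of them fills at most a fraction $2^{-e-1}$ of any interval $x\Omega$ with $|x|=\ell_e$. Put $x_1=0^{\ell_1}$. Let $x_{e+1}$ be the leftmost extension of $x_e$ of length $\ell_{e+1}$ such that $V^1\cup\ldots\cup V^e$ fills at most a fraction $\frac12-2^{-e-1}$ of $x_{e+1}\Omega$. It exists by induction and averaging. Let $\beta$ be the sequence that extends all $x_e$. It is outside all the open sets $V^e$, so no $p$-test rejects it.

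Apply the same definition to the parts of the current versions enumerated by stage~$s$. We get computable approximations $\beta^s$. An \emph{$e$-epoch} is a maximal interval of stages during which $x_e$ and the current versions of $V^1,\ldots,V^e$ do not change. Within an $e$-epoch the sets only grow, so $x_{e+1}$ can only move to the right. Induction on $e$ now shows that $\beta^s$ converges to $\beta$, and that the number $T_e$ of $e$-epochs satisfies
$$
T_1\le1+i_1,\qquad T_{e+1}\le T_e2^{\ell_{e+1}-\ell_e}+(e+1)i_{e+1}.
$$
Hence $T_e2^{-\ell_e}\le2a_e$. For $\ell_e\le n\le\ell_{e+1}$, the prefix $\beta^s|n$ therefore takes at most $T_e2^{n-\ell_e}\le2^{n+1}a_e$ successive values. For $n\le\ell_1$ it takes one value.

Given $i$, let $n$ be the largest integer with $S_q(i)/i\le2^{-n}$. Use the successive intervals $(\beta^s|n)\Omega$ as the versions of the $i$th component. They have measure less than $2S_q(i)/i$, and the last one contains $\beta$. To count them, take $e\ge0$ such that $i_e\le i<i_{e+1}$, where $i_0=1$ and $a_0=0$. By~\eqref{eq:budget},
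$$
2^{-n}\ge S_q(i_{e+1})/i_{e+1}\ge2^{-\ell_{e+1}},
$$
so $n\le\ell_{e+1}$. Since $a_e\le S_q(i)$, the number of versions is at most $\max(1,2^{n+1}a_e)\le2i$. We get a $q$-test that rejects~$\beta$.
\end{proof}

\subsection{The limit cases}

A \emph{Demuth test} enumerates, for each $n$, a list of at most $g(n)$ effectively open sets of measure at most $2^{-n}$, where $g$ is any computable function. A sequence is \emph{weakly Demuth random} if there is no such test for which it belongs to the last set of every list~\cite{kn}. A sequence is \emph{weakly $2$-random} if it belongs to no null set of the form $\bigcap_jG_j$ with uniformly effectively open $G_j$.

The next theorem can be compared with a result of Rute~\cite{rute}. For \emph{ordinary} machines that preserve $\lambda$, the sequences that always have some preimage, random or not, are the computably random ones.

\begin{theorem}\label{th:limit}
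\textup{\textbf{(i)}}~A sequence is outside $\mathcal M(p)$ for all tail bounds $p$ if and only if it is weakly Demuth random.

\textup{\textbf{(ii)}}~A sequence has a random preimage under every machine with restarts that preserves~$\lambda$ if and only if it is weakly $2$-random.
\end{theorem}

\begin{proof}
\textbf{(i)} A suitable computable subsequence of the components of a $p$-test is a Demuth test. So one direction follows from Theorem~\ref{th:tests}(i).

Conversely, take a Demuth test. Increasing $g$, we may assume that $g(n+1)\ge g(n)+2^n$. For $i<g(1)$ put $p_i=1$, and let the $i$th list consist of $\Omega$ alone. For $g(n)\le i<g(n+1)$ with $n\ge1$, put $p_i=2^{-n}$, and let the $i$th list be the $n$th list of the given test. We get a $p$-test with $\sum p_i=\infty$ and $p_i\ge2^{-i}$, and Theorem~\ref{th:tests}(ii) applies.

\textbf{(ii)} By Proposition~\ref{pr:basic}, the sequences missed by a machine form the null set $\bigcap_{s,c}(\Omega\setminus F(K_{s,c}))$. So none of them is weakly $2$-random.

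Conversely, let $\Omega=G_0\supset G_1\supset\ldots$ be uniformly effectively open sets with null intersection. Split the input into a real $\xi\in[0,1]$ and sequences $z_1,z_2,\ldots$\,. Let $j$ be the largest index with $\xi<\lambda(G_j)$. The output is the first $z_k$ that belongs to $G_j\setminus G_{j+1}$. Each $j$ is chosen with probability $\lambda(G_j\setminus G_{j+1})$, and the output is then uniform on this set. So the output distribution is~$\lambda$.

On a random input we have $0<\xi<1$, so $j$ exists and $G_j\setminus G_{j+1}$ has positive measure. This set is a countable union of effectively closed sets, so one of them, $Z$, has positive measure. The events ``$z_1,\ldots,z_k\notin Z$'' are uniformly effectively open and have exponentially small probability. Hence the required $z_k$ exists.

The machine approximates $j$ from below and uses the current approximations to $G_j$ and $G_{j+1}$ to guess $k$. It copies the guessed track and restarts when the guess changes. On a random input both guesses are eventually correct, and the output is outside $\bigcap_jG_j$.
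\end{proof}

\section{Further remarks}\label{sec:remarks}

\subsection{Randomness deficiencies}

For layerwise computable mappings, Theorem~6 of~\cite{bhs} gives the equality
$$
d_Q(\beta)=\inf\{d_P(\alpha)\mid F(\alpha)=\beta\}+O(1).
$$
It breaks down much earlier than image randomness itself. Moreover, the half that fails first is randomness conservation, although its qualitative form needs no bound on the number of restarts.

\begin{theorem}\label{th:deficiency}
In \textup{(i)} and \textup{(ii)}, let $P$ be computable and consider a $P$-total machine with computable output distribution~$Q$.

\textup{\textbf{(i)}}~If $N$ is bounded, then $\inf\{d_P(\alpha)\mid F(\alpha)=\beta\}\le d_Q(\beta)+O(1)$.

\textup{\textbf{(ii)}}~If $N\le1$, then also $d_Q(F(\alpha))\le d_P(\alpha)+O(1)$, so the equality holds.

\textup{\textbf{(iii)}}~There is a machine with $N\le2$ that computes a $\lambda$-preserving bijection $F\colon\Omega\to\Omega$ such that no computable function $f$ satisfies $d_\lambda(F(\alpha))\le f(d_\lambda(\alpha))$ for all random $\alpha$.
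\end{theorem}

\begin{proof}
\textbf{(i)} Let $N\le k$. For $0\le j\le k$ consider the following event: the input belongs to $U_c$, and at some moment exactly $j$ restarts have been made and the output starts with $x$. Let $\rho_c(x)$ be the sum of the probabilities of these $k+1$ events. By~(B), the sequences that have a prefix $x$ with $\rho_c(x)>Q(x)/4$ form a set of $Q$-measure at most $4(k+1)2^{-c}$. These sets are uniformly effectively open and decrease with $c$. So, for a $Q$-random $\beta$, inequality~\eqref{eq:deficient} holds for all prefixes and all $s$ with $c=d_Q(\beta)+O(1)$. The proof of Theorem~\ref{th:main}(ii) then gives a preimage outside~$U_c$.

\textbf{(ii)} Let $V_n$ be the universal $Q$-test. The proof of Theorem~\ref{th:main}(i), with $s=0$, covers the inputs that are mapped into $V_n$ without a restart by an effectively open set of measure at most $2\cdot2^{-n}$. Add the inputs on which the machine restarts and then prints a string $x$ such that $x\Omega$ appears in the enumeration of $V_n$. They form an effectively open set. Its measure is at most $2^{-n}$, since there is no second restart. So $F^{-1}(V_n)$ is covered, uniformly in $n$, by an effectively open set of measure $O(2^{-n})$.

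\textbf{(iii)} Identify $n$-bit strings with the integers below $2^n$. For such a string $w$ define the cyclic permutation
$$
\pi_w(u)=\begin{cases}u&\text{if }w<u,\\ 0&\text{if }w=u,\\ u+1&\text{if }w>u.\end{cases}
$$
Note that $\pi_0$ is the identity, and that $\pi_w(u)$ changes at most twice as $w$ increases.

Let $\omega$ be a lower semicomputable random sequence, and let $\psi(j)$ be the running time of the $j$th program. This is a partial computable function with no total computable upper bound. The machine starts by copying its input. If the input is $1^j0z$ and $\psi(j)$ turns out to be defined, write $z=uv$ with $|u|=\psi(j)$. From then on the machine prints $1^j0\,\pi_w(u)\,v$, where $w$ consists of the first $\psi(j)$ bits of the current approximation to $\omega$. It makes at most two restarts and computes a $\lambda$-preserving bijection.

Consider the inputs $\alpha_j=1^j0\omega$. The sets $\bigcup_{j\ge0}\{z\mid1^j0z\in U_{m+2j+2}\}$ form a Martin-L\"of test indexed by $m$, and $\omega$ passes it. So $d_\lambda(\alpha_j)\le2j+O(1)$. If $\psi(j)$ is defined, $F(\alpha_j)$ starts with $1^j0\,0^{\psi(j)}$. The sets $\bigcup_{j\ge0}1^j0\,0^n\Omega$ also form a test, so $d_\lambda(F(\alpha_j))\ge\psi(j)-O(1)$. A computable $f$ as in the statement would give a total computable upper bound for~$\psi$.
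\end{proof}

Part (iii) also applies to the expectation-bounded deficiency considered in~\cite{bhs}, since the two deficiencies differ by at most a logarithmic term. We have proved (i) and (ii) only for the probability-bounded deficiency.

\subsection{An application to first-return mappings}

Finite expectation appears naturally in ergodic theory. Let $T\colon\Omega\to\Omega$ be a total computable mapping that preserves $P$; it need not be invertible or ergodic. Let $Z$ be an effectively closed set. The \emph{first-return mapping} $T_Z$ sends $\alpha\in Z$ to the first of the points $T\alpha,T^2\alpha,\ldots$ that belongs to $Z$, and fixes the points outside $Z$. It is a classical fact, valid for every measurable $Z$, that $T_Z$ is defined almost everywhere and preserves $P$.

Write $Z$ as the intersection of a computable decreasing sequence of clopen sets $Z_s$. At stage $s$ the machine computes the return time to $Z_s$ (zero outside $Z_s$) and prints $s$ bits of $T_{Z_s}(\alpha)$. It restarts if the return time has changed. A change between stages $s$ and $s+1$ requires that $\alpha$ or $T_{Z_s}(\alpha)$ belongs to $Z_s\setminus Z_{s+1}$. Since $T_{Z_s}$ preserves $P$, we get
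$$
\int N\,dP\le2\sum_sP(Z_s\setminus Z_{s+1})\le2 .
$$
By Proposition~\ref{pr:basic} and Theorem~\ref{th:main}, the mapping $T_Z$ is defined on all $P$-random sequences and maps this set onto itself.

This mapping need not be layerwise computable. Take the shift as $T$, the uniform distribution as $P$, and a set $Z$ of non-computable measure. If $T_Z$ were layerwise computable, the pair $(\alpha,T_Z(\alpha))$ would have a computable distribution~\cite[Theorem~5]{bhs}. The probability that its two components differ would then be lower semicomputable. But this probability is $\lambda(Z)$, which is upper semicomputable and not computable.

\begin{thebibliography}{99}

\bibitem{bgknt} L.~Bienvenu, N.~Greenberg, A.~Ku\v{c}era, A.~Nies, D.~Turetsky, Coherent randomness tests and computing the $K$-trivial sets, \emph{Journal of the European Mathematical Society}, 18 (2016), 773--812.

\bibitem{bhps} L.~Bienvenu, R.~H\"olzl, C.~Porter, P.~Shafer, Randomness and semimeasures, \emph{Notre Dame Journal of Formal Logic}, 58 (2017); arXiv:1310.5133.

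\bibitem{bhs} L.~Bienvenu, M.~Hoyrup, A.~Shen, Layerwise computability and image randomness, arXiv:1607.04232 (2016).

\bibitem{bp} L.~Bienvenu, C.~Porter, Strong reductions in effective randomness, \emph{Theoretical Computer Science}, 459 (2012), 55--68.

\bibitem{bbp} V.~Brattka, M.~de~Brecht, A.~Pauly, Closed choice and a uniform low basis theorem, \emph{Annals of Pure and Applied Logic}, 163 (2012), 986--1008.

\bibitem{fhmnn} S.~Figueira, D.~Hirschfeldt, J.~Miller, K.\,M.~Ng, A.~Nies, Counting the changes of random $\Delta^0_2$ sets, \emph{Journal of Logic and Computation}, 25 (2015), 1073--1089.

\bibitem{hs} R.~H\"olzl, P.~Shafer, Universality, optimality, and randomness deficiency, \emph{Annals of Pure and Applied Logic}, 166 (2015); arXiv:1409.8589.

\bibitem{hr} M.~Hoyrup, C.~Rojas, An application of Martin-L\"of randomness to effective probability theory, \emph{CiE 2009}; Applications of effective probability theory to Martin-L\"of randomness, \emph{ICALP 2009}.

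\bibitem{kn} A.~Ku\v{c}era, A.~Nies, Demuth randomness and computational complexity, \emph{Annals of Pure and Applied Logic}, 162 (2011), 504--513.

\bibitem{km} R.~Kuyper, J.~Miller, Nullifying randomness and genericity using symmetric difference, \emph{Annals of Pure and Applied Logic}, 168 (2017), 1692--1699.

\bibitem{mnz} K.~Miyabe, A.~Nies, J.~Zhang, Using almost-everywhere theorems from analysis to study randomness, \emph{Bulletin of Symbolic Logic}, 22 (2016); arXiv:1411.0732.

\bibitem{pfd} A.~Pauly, W.~Fouch\'e, G.~Davie, Weihrauch-completeness for layerwise computability, \emph{Logical Methods in Computer Science}, 14 (2018); arXiv:1505.02091.

\bibitem{rute} J.~Rute, When does randomness come from randomness?, \emph{Theoretical Computer Science}, 635 (2016); arXiv:1508.05082.

\bibitem{suv} A.~Shen, V.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

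\end{thebibliography}

\end{document}
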